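\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Lap}{\mathop{\mathrm{Lap}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dmin}{d_{\min}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Precision of Locally Differentially Private\\ Power Iteration Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
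We give a short proof of the precision theorem of Suppakitpaisarn and Mukherjee for graph clustering under edge local differential privacy. Their algorithm is a power iteration whose noise level depends on the previous iterate. Their analysis follows this dependence through the rounds by a probabilistic induction. We instead factor the noise level out, after which one union bound and one linear inequality suffice. The proof does not need the eigenvectors of the random walk matrix to be orthogonal, a property that the original argument uses and that can fail on irregular graphs. Under the same assumptions, it raises the success probability from $0.95-o(1)$ for a single node to $1-o(1)$ for all the covered nodes at once.
\end{abstract}

\section{Introduction}

Local differential privacy (LDP) \cite{kasiviswanathan} lets a server analyze data that it is not trusted to see, since every user randomizes their messages before sending them. For social networks the usual version is edge LDP \cite{qin}, which hides whether any one connection is present in a user's adjacency list.

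Clustering is difficult in this model. One approach is to flip adjacency bits at random and run spectral clustering on the result. It was analyzed for block models in \cite{hehir}. For general graphs, the guarantee in \cite{mukherjee} needs a privacy budget that grows logarithmically with the number of nodes $n$.

Suppakitpaisarn and Mukherjee \cite{SM} proposed an interactive alternative with a constant budget, in which the users jointly run a noisy power iteration. Their main theorem \cite[Theorem F.7]{SM} concerns graphs with a constant spectral gap and minimum degree $\tilde\Omega(\sqrt n)$. It says that the leading eigenvector of the iteration matrix decides the sign of the final iterate at any node where that eigenvector has magnitude $\Omega(1/\sqrt n)$. To our knowledge, theirs is the only earlier proof. It rests on three propositions and six lemmas, and it includes three Chernoff computations and an induction on conditional failure probabilities.

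Private power iteration has a longer history in the central model. Hardt and Roth \cite{hardtroth} and Hardt and Price \cite{hardtprice} calibrate Gaussian noise to the largest coordinate of the iterate, which they control through the symmetry of the noise and the coherence of the matrix. Nguyen, Ene and Nguyen \cite{nguyen} handle an adaptive noise level through coupled recurrences, and \cite{koskela} applies the noisy power method to block models. These works iterate symmetric matrices. The theorem of \cite{SM} asks for a coordinatewise bound for a nonsymmetric matrix, with Laplace noise and no coherence assumption.

\subsection{Our contributions}

We prove the theorem of \cite{SM} using only the spectral theorem and elementary tail bounds. The argument has three steps.
\begin{enumerate}
\item The powers of the normalized iteration matrix have rows of bounded Euclidean length.
\item Therefore these powers map the \emph{unscaled} noise vectors to vectors with entries $O(\log n)$, by a union bound.
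\item On that event, the largest entry $m$ of all the normalized iterates satisfies $m\le O(\sqrt{\log n})+m/2$. This bounds the noise in every round at once.
\end{enumerate}
The noise is never expanded in an eigenbasis, and no covariance or conditional probability is computed. The whole proof is in Appendices \ref{app:elimination} and \ref{app:noise}.

The proof also closes a gap. The analysis in \cite{SM} treats the eigenvectors of the random walk matrix as orthonormal, which is justified for regular graphs but not in general. Ours covers every graph allowed by the assumptions. Appendix \ref{app:cut}, which is not needed for the theorem, explains how irregular degrees affect the comparison with non-private spectral clustering.

Several ingredients are not new. From \cite{SM} we keep the unrolled recursion, the estimate of the minimum degree, the use of the Laplace moment generating function, and the anti-concentration of the initial Gaussian coefficient. The effect of rank-one deflation on a spectrum is classical \cite{brauer}. Row norms are a standard tool for entrywise convergence (see, e.g., \cite{charisopoulos}), and absorbing a small multiple of a maximum into the left-hand side is a standard device in analysis. Our contribution is the row bound in step 1 and the way these tools are combined.

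\section{Preliminaries}

\subsection{Notation}

Let $G$ be a simple undirected graph on $\{1,\dots,n\}$ with adjacency matrix $A$, degrees $d_i$, and minimum degree $\dmin\ge1$. Put $D=\mathrm{diag}(d_1,\dots,d_n)$, and let $\one$ be the all-ones vector. Besides the usual norms we use the inner product $\langle\bx,\by\rangle_D=\sum_i d_ix_iy_i$. Its norm satisfies
\begin{equation}\label{eq:norms}
\|\bz\|_\infty\le\sqrt{\dmin}\,\|\bz\|_2\le\|\bz\|_D\le\sqrt n\,\|\bz\|_2\le n\|\bz\|_\infty .
\end{equation}
Logarithms are natural, and $\Lap(b)$ is a Laplace variable with mean $0$ and scale $b$.

\subsection{Spectral clustering}

The random walk matrix is $B=D^{-1}A$, and its lazy version is $W=\frac12(I+B)$. The matrix $W$ is stochastic, is self-adjoint for $\langle\cdot,\cdot\rangle_D$, and has eigenvalues $1=\omega_1\ge\dots\ge\omega_n\ge0$. Fix a corresponding $D$-orthonormal eigenbasis $\bff_1,\dots,\bff_n$ in which $\bff_1$ is constant. We write
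\[
\lambda=\omega_2,\qquad \bnu=\bff_2/\|\bff_2\|_2,\qquad \bar\nu=\tfrac1n\textstyle\sum_i\nu_i .
\]
Spectral clustering \cite{shimalik} returns the cut $\{i:\nu_i>0\}$.

\subsection{Assumptions}\label{sec:assumptions}

Fix constants $\epsilon>0$, $g>1$ and $\gamma>0$. The hypotheses of \cite{SM} are as follows.
\begin{enumerate}
\item[(1)] $\dmin\ge2\sqrt n\log^4n$.
\item[(2)] $\omega_j\le\lambda/g$ for every $j\ge3$.
\item[(3)] A fraction close to $1$ of the nodes have $|\nu_i|\ge\gamma/\sqrt n$.
\item[(4)] $n$ is sufficiently large in terms of the constants.
\end{enumerate}
We assume (1), (2) and (4) throughout. Assumption (3) serves only to count correctly classified nodes in Appendix \ref{app:cut}. Implied constants depend only on $\epsilon$, $g$ and $\gamma$.

\subsection{Private power iteration clustering}\label{sec:algorithm}

Set
\[
\tilde W=W-\tfrac1n\one\one^\intercal,\qquad T=\Big\lceil\frac{2\log n}{\log g}\Big\rceil,\qquad L=\frac{10}{\epsilon}\log\frac{n^2}{2}.
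\]
The procedure analyzed in \cite{SM} begins with each user publishing $\tilde d_i=d_i+\Lap(10/\epsilon)$. The server announces $\delta=\min_i\tilde d_i-L$, and any user of degree below $\delta$ pads their adjacency list up to that degree. The server then draws a standard Gaussian vector $\bx^{(0)}\in\mathbb R^n$. When no list has been padded, rounds $t=1,\dots,T$ compute
\begin{equation}\label{eq:iteration}
\bx^{(t)}=\tilde W\bx^{(t-1)}+\by^{(t)},
\end{equation}
where the coordinates of $\by^{(t)}$ are fresh independent Laplace samples of scale
\[
\kappa\|\bx^{(t-1)}\|_\infty,\qquad\text{with }\kappa=\frac{5T}{9\epsilon\delta}.
\]
The output is $\{i:x^{(T)}_i>0\}$. The pseudocode in \cite{SM} also has a clipping step, which its precision analysis omits (see the proof of Lemma F.1 there). We likewise analyze \eqref{eq:iteration}, and we return to clipping at the end of Appendix \ref{app:noise}. Privacy is a separate statement in \cite{SM} and is not our subject.

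\subsection{The precision theorem}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\tilde W$, and let $\bv_j=[v_{j,1},\dots,v_{j,n}]^\intercal$ be corresponding eigenvectors of Euclidean length one. Following \cite{SM}, write
\[
\bx^{(0)}=\sum_jc_j\bv_j,\qquad \by^{(t)}=\sum_je^{(t)}_j\bv_j,\qquad \tilde c_j=c_j\lambda_j^T+\sum_{t=1}^Te_j^{(t)}\lambda_j^{T-t}.
\]
Theorem F.7 of \cite{SM} asserts that, under Assumptions (1)--(4), each node $i$ with $|v_{1,i}|\ge\gamma/\sqrt n$ satisfies
\begin{equation}\label{eq:original}
\big|c_1\lambda_1^Tv_{1,i}\big|>\Big|\sum_{t=1}^Te_1^{(t)}\lambda_1^{T-t}v_{1,i}+\sum_{j=2}^n\tilde c_jv_{j,i}\Big|
\end{equation}
with probability at least $0.95-o(1)$. Unrolling \eqref{eq:iteration} gives $\bx^{(T)}=\sum_j\tilde c_j\bv_j$, so \eqref{eq:original} is the same as
\begin{equation}\label{eq:target}
\big|c_1\lambda_1^Tv_{1,i}\big|>\big|x_i^{(T)}-c_1\lambda_1^Tv_{1,i}\big| .
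\end{equation}
We work with \eqref{eq:target}, which makes sense even if $\tilde W$ has no eigenbasis. In that case $c_1\bv_1$ is the $\lambda_1$-component of $\bx^{(0)}$ in the decomposition into generalized eigenspaces.

\section{Our analysis}

We will see that $\lambda_1=\lambda$, so we normalize the iteration matrix as
\[
M=\tilde W/\lambda .
\]
Two observations make the proof short.

\medskip\noindent\textbf{Key contribution 1: Factoring out the noise scale.}
The scale of $\by^{(t)}$ depends on all the earlier noise, but it is a single number shared by all users. We may therefore generate the process as
\begin{equation}\label{eq:factor}
\by^{(t)}=\kappa\|\bx^{(t-1)}\|_\infty\,\bxi^{(t)},
\end{equation}
where $\bxi^{(1)},\dots,\bxi^{(T)}$ have independent $\Lap(1)$ coordinates and are drawn in advance, independently of everything else. A scalar commutes with $M^h$, so the only noise vectors to be estimated are the $M^h\bxi^{(t)}$. These do not depend on the run of the algorithm. Once they are bounded, the analysis of the noise is deterministic.

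\medskip\noindent\textbf{Key contribution 2: Replacing orthogonality with a row bound.}
To bound $M^h\bxi^{(t)}$ it is enough to know that the rows of $M^h$ have length $O(1)$. This is immediate when $M$ is symmetric. In general, passing to the $D$-norm and back loses a factor $\sqrt{\max_id_i/\dmin}$, which can be polynomial in $n$. We avoid the loss by noting that half of a lazy step leaves a vector alone, while the other half averages it over at least $\dmin$ neighbors. The averaging adds at most $\sqrt n/\dmin$ per step to the largest entry. Under Assumption (1), the total over $T$ steps is negligible.

\subsection{Properties of the algorithm}

\noindent\textbf{Precision.}
Theorem \ref{thm:main} shows that, with probability $1-O(n^{-1}\log^2n)$,
\[
\big\|\lambda^{-T}\bx^{(T)}-c_1\bv_1\big\|_\infty=O\Big(\frac{\log^{7/2}n}{\dmin}\Big)=O\Big(\frac1{\sqrt{n\log n}}\Big).
\]
The coefficient $c_1$ is Gaussian with variance at least one. Hence, with probability $1-o(1)$, inequality \eqref{eq:target} holds simultaneously at all nodes with $|v_{1,i}|\ge\gamma/\sqrt n$. This contains Theorem F.7 of \cite{SM}.

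\medskip\noindent\textbf{Agreement with spectral clustering.}
In \cite{SM}, the vector $\bv_1$ is identified with $\bnu$. In fact it is proportional to $\bnu-(\bar\nu/\lambda)\one$, so the identification is correct exactly when $\bar\nu=0$, as on regular graphs. Appendix \ref{app:cut} gives an irregular graph on which the shift changes the cut. It also shows that the server can remove the shift without further queries, by thresholding $\bx^{(T)}$ at a weighted mean instead of at zero.

\section{Conclusion and future work}

The precision of private power iteration clustering follows from a bound on the rows of a matrix power, one union bound, and one linear inequality. The proof gives success probability $1-o(1)$ whenever $\dmin/(\sqrt n\log^{7/2}n)\to\infty$, and it is unaffected by a constant factor in the noise scale. We have not optimized the logarithmic factors. Finding their correct power, and treating more than two clusters, are natural next questions.

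\appendix

\section{Elimination of the leading eigenvector}\label{app:elimination}

This section is deterministic. By Assumption (2), $n/2=\operatorname{tr}W\le2+n\lambda/g$, so $\lambda\ge1/2$ for large $n$. Since $\tilde W\one=\mathbf 0$, we have $\tilde W^2=\tilde WW$. Also, $\tilde W$ is a difference of two stochastic matrices. Together these facts give, for all $h\ge1$ and all $\bz$,
\begin{equation}\label{eq:basic}
M\one=\mathbf 0,\qquad M^h=M(W/\lambda)^{h-1},\qquad \|M\bz\|_\infty\le4\|\bz\|_\infty .
\end{equation}

We first describe the iteration without noise.

\begin{lemma}\label{lem:noiseless}
The largest eigenvalue of $\tilde W$ is $\lambda_1=\lambda$. It is simple, and $\bv_1$ is proportional to $\bnu-(\bar\nu/\lambda)\one$. The coefficient $c_1$ is a centered Gaussian of variance at least $1$, and
\[
\|M^T\bx^{(0)}-c_1\bv_1\|_\infty\le\frac{4g}{n}\|\bx^{(0)}\|_\infty .
\]
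\end{lemma}

\begin{proof}
We have $\tilde W\bff_1=\mathbf 0$, and $\tilde W\bff_j-\omega_j\bff_j$ is a multiple of $\bff_1$. Thus $\tilde W$ is triangular in the basis $(\bff_j)$, with diagonal $0,\omega_2,\dots,\omega_n$. So $\lambda$ is its largest eigenvalue and is simple, and the invariant hyperplane $H=\operatorname{span}\{\bff_j:j\ne2\}$ is the sum of the other generalized eigenspaces. The vector $\bu=M\bff_2$ is proportional to $\bnu-(\bar\nu/\lambda)\one$, lies in $\bff_2+H$, and satisfies $M\bu=\bu$ by \eqref{eq:basic}.

Write $\bx^{(0)}=a_1\bff_1+a_2\bff_2+\br$ with $\br\in\operatorname{span}\{\bff_j:j\ge3\}$. Then $\bx^{(0)}-a_2\bu\in H$, so $c_1\bv_1=a_2\bu$ and $M^T\bx^{(0)}-c_1\bv_1=M^T\br$. By \eqref{eq:basic}, \eqref{eq:norms} and $g^T\ge n^2$,
\[
\|M^T\br\|_\infty\le4\|(W/\lambda)^{T-1}\br\|_D\le4g^{1-T}\|\bx^{(0)}\|_D\le\frac{4g}n\|\bx^{(0)}\|_\infty .
\]
Finally, $c_1$ is a fixed linear functional of $\bx^{(0)}$. This functional takes the value $1$ at the unit vector $\bv_1$, so its Euclidean norm, which is the standard deviation of $c_1$, is at least $1$.
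\end{proof}

The next lemma is the row bound.

\begin{lemma}\label{lem:rows}
For $0\le h\le T$, every row of $M^h$ has Euclidean length at most $12$.
\end{lemma}

\begin{proof}
The case $h=0$ is clear. For $h\ge1$ we show that $\|M^h\bz\|_\infty\le12$ whenever $\|\bz\|_2=1$. Subtract from $\bz$ its degree-weighted mean to obtain $\bp_0$, and put $\bp_k=(W/\lambda)^k\bp_0$. Then $\|\bp_0\|_\infty\le2$. Since $\bp_0$ is the $D$-orthogonal projection of $\bz$ onto $\operatorname{span}\{\bff_j:j\ge2\}$, we also have $\|\bp_k\|_D\le\|\bz\|_D\le\sqrt n$. By the Cauchy--Schwarz inequality and \eqref{eq:norms},
\[
\|B\bp_k\|_\infty\le\frac{\|\bp_k\|_2}{\sqrt{\dmin}}\le\frac{\|\bp_k\|_D}{\dmin}\le\frac{\sqrt n}{\dmin}\le\frac1T .
\]
As $\bp_{k+1}=(\bp_k+B\bp_k)/(2\lambda)$ and $2\lambda\ge1$, it follows that $\|\bp_k\|_\infty\le2+k/T\le3$ for $k\le T$. By \eqref{eq:basic}, $\|M^h\bz\|_\infty=\|M\bp_{h-1}\|_\infty\le12$.
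\end{proof}

\section{Size of the noise}\label{app:noise}

We collect all the tail bounds in one event. Recall the unscaled noise vectors $\bxi^{(s)}$ from \eqref{eq:factor}.

\begin{lemma}\label{lem:event}
With probability $1-O(n^{-1}\log^2n)$, the following hold for all nodes $i$, all $0\le h\le T$ and all $1\le s\le T$:
\begin{equation}\label{eq:event}
|\tilde d_i-d_i|\le L,\qquad \|M^h\bx^{(0)}\|_\infty\le24\sqrt{\log n},\qquad \|M^h\bxi^{(s)}\|_\infty\le48\log n .
\end{equation}
\end{lemma}

\begin{proof}
First, $\Pr[|\tilde d_i-d_i|>L]=e^{-\epsilon L/10}=2/n^2$. Next, let $\|\ba\|_2\le1$. The Gaussian tail bound gives $\Pr[|\ba^\intercal\bx^{(0)}|>2\sqrt{\log n}]\le2/n^2$. For the Laplace vectors,
\[
\mathbb E\exp\big(\pm\tfrac12\ba^\intercal\bxi^{(s)}\big)=\prod_j\frac1{1-a_j^2/4}\le\frac1{1-\|\ba\|_2^2/4}\le\frac43,
\]
so Markov's inequality gives $\Pr[|\ba^\intercal\bxi^{(s)}|>4\log n]\le3/n^2$. By Lemma \ref{lem:rows}, we may take $\ba$ to be any row of $M^h/12$. A union bound over these $O(nT^2)$ events finishes the proof.
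\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions (1), (2) and (4), there is a constant $K=K(\epsilon,g)$ such that, with probability $1-O(n^{-1}\log^2n)$,
\begin{equation}\label{eq:main}
\big\|\lambda^{-T}\bx^{(T)}-c_1\bv_1\big\|_\infty\le\eta:=\frac{K\log^{7/2}n}{\dmin}.
\end{equation}
Moreover, with probability $1-O(1/\sqrt{\log n})$, inequality \eqref{eq:target} holds simultaneously for all nodes $i$ with $|v_{1,i}|\ge\gamma/\sqrt n$.
\end{theorem}

\begin{proof}
Fix an outcome satisfying \eqref{eq:event}. Then $\dmin/2\le\dmin-2L\le\delta\le\dmin$. So no list is padded, and $\kappa=O(\log n/\dmin)$.

Put $\bz^{(t)}=\lambda^{-t}\bx^{(t)}$ and $m=\max_{0\le t\le T}\|\bz^{(t)}\|_\infty$. By \eqref{eq:iteration} and \eqref{eq:factor},
\begin{equation}\label{eq:unroll}
\bz^{(t)}=M^t\bx^{(0)}+\frac\kappa\lambda\sum_{s=1}^t\|\bz^{(s-1)}\|_\infty\,M^{t-s}\bxi^{(s)} .
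\end{equation}
Using \eqref{eq:event} and $\lambda\ge1/2$, we obtain for every $t\le T$
\begin{equation}\label{eq:absorb}
\|\bz^{(t)}-M^t\bx^{(0)}\|_\infty\le\rho m,\qquad\text{where }\rho=96\kappa T\log n=O\Big(\frac{\log^3n}{\dmin}\Big).
\end{equation}
For large $n$ we have $\rho\le1/2$. Hence $m\le24\sqrt{\log n}+m/2$, that is, $m\le48\sqrt{\log n}$. Now \eqref{eq:absorb} at $t=T$ and Lemma \ref{lem:noiseless} give
\[
\|\bz^{(T)}-c_1\bv_1\|_\infty\le\Big(\rho+\frac{4g}n\Big)m=O\Big(\frac{\log^{7/2}n}{\dmin}\Big),
\]
which is \eqref{eq:main}.

If \eqref{eq:main} holds and $|c_1|>\eta\sqrt n/\gamma$, then \eqref{eq:target} holds at every node with $|v_{1,i}|\ge\gamma/\sqrt n$. By Lemma \ref{lem:noiseless}, the density of $c_1$ is at most $1/\sqrt{2\pi}$. Therefore $\Pr[|c_1|\le\eta\sqrt n/\gamma]\le\eta\sqrt n/\gamma$, and this is $O(1/\sqrt{\log n})$ by Assumption (1).
\end{proof}

\noindent\textbf{Clipping.}
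The pseudocode of \cite{SM} truncates each coordinate of the right-hand side of \eqref{eq:iteration} at magnitude $\mathsf c\kappa\|\bx^{(t-1)}\|_\infty$, and the values of $\mathsf c$ discussed there are $10$ and $\log n\log g$. Inequality \eqref{eq:original} remains true with this step, with the same probability bound, for any $\mathsf c\le\sqrt n$. Indeed, \eqref{eq:event} then gives $\mathsf c\kappa\le\lambda$, so $m=\|\bx^{(0)}\|_\infty\le24\sqrt{\log n}$ directly. The right-hand side of \eqref{eq:unroll} at $t=T$ still equals $\lambda^{-T}\sum_j\tilde c_j\bv_j$, and the rest of the proof applies to this vector. However, $\sum_j\tilde c_j\bv_j$ need no longer be the final iterate. Our statements about the output cut, like the analysis in \cite{SM}, concern the unclipped iteration.

\section{Comparison with the spectral cut}\label{app:cut}

By Theorem \ref{thm:main}, with probability $1-o(1)$ the output follows the signs of $c_1\bv_1$ wherever $|v_{1,i}|\ge\gamma/\sqrt n$. When $\bar\nu=0$ we have $\bv_1=\pm\bnu$. In that case the output agrees with the spectral cut, up to exchanging the two sides, on all the nodes counted in Assumption (3).

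When $\bar\nu\ne0$, this agreement can fail. Take five independent sets of sizes $k,k,4k,5k,4k$, and join consecutive sets completely. The vector taking the values $(16,8,1,-1,-2)$ on these sets has mean $1$ and is an eigenvector of $B$ with eigenvalue $1/2$. The graph is bipartite and $B$ has rank at most five, so the nonzero eigenvalues of $B$ are $\pm1$ and $\pm1/2$, each simple. Thus $\lambda=3/4$, and all four assumptions hold for large $k$ with $g=3/2$ and $\gamma=1/5$. By Lemma \ref{lem:noiseless}, $\bv_1$ is proportional to $(44,20,-1,-7,-10)$. Theorem \ref{thm:main}, applied with a smaller $\gamma$, shows that with probability $1-o(1)$ the output groups the third set with the last two. The spectral cut groups it with the first two.

The published degrees are enough to correct the threshold. Write $\mu(\bz)=\sum_j\tilde d_jz_j/\sum_j\tilde d_j$.

\begin{proposition}
Under Assumptions (1), (2) and (4), with probability $1-O(1/\sqrt{\log n})$, the set $\{i:x_i^{(T)}>\mu(\bx^{(T)})\}$ or its complement agrees with $\{i:\nu_i>0\}$ on all nodes with $|\nu_i|\ge\gamma/\sqrt n$.
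\end{proposition}

\begin{proof}
Suppose that \eqref{eq:event}, and hence \eqref{eq:main}, holds. Every $\tilde d_j$ is at least $\dmin/2$, so $\mu$ is an average with positive weights. Since $\sum_jd_j\nu_j=0$,
\[
|\mu(\bnu)|\le\frac{L\|\bnu\|_1}{n\dmin/2}\le\frac{2L}{\dmin\sqrt n}\le\frac{\gamma}{2\sqrt n}.
\]
By Lemma \ref{lem:noiseless}, $c_1\bv_1=\alpha\big(\bnu-(\bar\nu/\lambda)\one\big)$ for some $\alpha$. The vector in parentheses has length at most $3$, so $|\alpha|\ge|c_1|/3$. Subtracting $\mu$ cancels the constant term, and \eqref{eq:main} gives
\[
\Big|\lambda^{-T}\big(x_i^{(T)}-\mu(\bx^{(T)})\big)-\alpha\big(\nu_i-\mu(\bnu)\big)\Big|\le2\eta\qquad\text{for all }i.
\]
If $|c_1|>12\eta\sqrt n/\gamma$, then $x_i^{(T)}-\mu(\bx^{(T)})$ has the sign of $\alpha\nu_i$ whenever $|\nu_i|\ge\gamma/\sqrt n$. As in the proof of Theorem \ref{thm:main}, this condition on $c_1$ fails with probability $O(1/\sqrt{\log n})$.
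\end{proof}

\end{document}
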